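# CONVERGENCE OF THE VARIABLE METRIC PROXIMAL POINT ALGORITHM IN $\mathbb R^n$ UNDER NONSUMMABLE METRIC VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric proximal point algorithm of Burke and Qian solves $0\in T(z)$, where $T$ is maximal monotone, by multiplying the $k$th proximal step by a matrix $H_k$. For general $T$, the known convergence theorems keep the steps close to those of a sequence of metrics with finite total variation. We show that this is unnecessary in $\mathbb R^n$. Suppose that $T$ has a zero, the $H_k$ are symmetric with eigenvalues in a compact subset of $(0,2)$, the errors are summable, and the proximal parameters $c_k\ge1$ are bounded or nondecreasing. Then the iterates converge to a zero of $T$ whenever $\sum_{N\le k\le N^2}\|H_{k+1}-H_k\|$ is bounded in $N$. In particular, the matrices need not converge. For constant $c_k$, $n\ge3$, and nonincreasing bounds on $\|H_{k+1}-H_k\|$, this condition cannot be weakened. In infinite dimensions no nonsummable bound suffices. If $c_k$ grows geometrically, then $\|H_{k+1}-H_k\|\to0$ is enough in $\mathbb R^n$. The results extend to nonsymmetric perturbations and to the implicit form of the method. We also show that, in any Hilbert space, the original hypotheses of Burke and Qian give weak convergence of the whole sequence, without their additional assumption on the solution set.

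**Key words.** maximal monotone operator, proximal point methods, variable metric, global convergence, nonsummable variation

**AMS subject classifications.** Primary, 90C25; Secondary, 47H05, 47J25, 65K05

## 1. Introduction.

Let $T$ be a maximal monotone operator on a real Hilbert space, and let $D_k=(I+c_kT)^{-1}-I$. The proximal point algorithm (PPA) seeks a zero of $T$ by taking the steps $D_k(z^k)$. To accelerate it, Burke and Qian [3] introduced the variable metric proximal point algorithm (VMPPA)
$$z^{k+1}=z^k+H_kw^k,\qquad w^k\approx D_k(z^k). \tag{1}$$
A closely related method puts the metric inside the resolvent:
$$z^{k+1}\approx(I+c_kM_kT)^{-1}(z^k). \tag{2}$$
A general monotone operator offers no objective function for a line search, so global convergence has to come from a restriction on the matrices. This paper determines how fast they may change.

The global theorem of [3] requires $H_kD_k(z^k)$ to differ from $D_k(z^k)$ by at most about $\|D_k(z^k)\|^2/(2\sigma_k)$, where $\sigma_k$ bounds the distance from $z^k$ to a solution. It concludes that weak cluster points are solutions. Convergence of the whole sequence is obtained under an additional assumption, which includes boundedness of the solution set. Secant updates are treated in [4]. Han and He [8] showed that the PPA tolerates square summable relative errors, which corresponds to $\sum_k\|H_k-I\|^2<\infty$ in (1).

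Parente, Lotito, and Solodov [12] and Combettes and Vũ [5] allow metrics far from the identity. They assume uniform spectral bounds and a comparison such as $(1+\xi_k)M_{k+1}\succeq M_k$ with $\sum_k\xi_k<\infty$. In $\mathbb R^n$, taking traces shows that this amounts to
$$\sum_k\|M_{k+1}-M_k\|<\infty. \tag{3}$$
Summability conditions of the same kind are used by Rockafellar [14] and, most recently, by Li, Rockafellar, and Sun [9, Assumption 4.2]. Under (3) the metrics converge.

A different approach, taken in [16, 17], accepts a quasi-Newton step only if it passes a test and otherwise uses a safeguarding step. The directions can then be quite general, but convergence is again derived from a quasi-Fejér inequality in one fixed metric.

We prove that in $\mathbb R^n$, for every maximal monotone operator with a zero and uniformly bounded metrics, condition (3) can be replaced by
$$\sup_{N\ge1}\ \sum_{N\le k\le N^2}\|M_{k+1}-M_k\|<\infty, \tag{4}$$
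provided the parameters $c_k\geq1$ are bounded or nondecreasing and the errors are summable. For (1) we take $H_k=M_k$, or a perturbation of it, and the eigenvalues of $M_k$ must stay in a compact subset of $(0,2)$.

Under (4) the metric may drift forever at speed $O(1/(k\log k))$. It may also be replaced arbitrarily, within the spectral bounds, at each of the iterations $2^{2^j}$. We know of no earlier theorem for (1) or (2) with general $T$ that allows the metric to keep changing in this way.

Larger proximal parameters allow faster change. If $c_k$ grows geometrically, it suffices that $\|M_{k+1}-M_k\|\to0$. For (2), if $c_{k+1}/c_k\to\infty$, the spectral bounds alone suffice. All of these statements follow from one theorem, which also yields a computable test for when the metric may be reset.

Condition (4) is exact in the following sense. Let $c_k\equiv1$ and $n\ge3$. A nonincreasing bound $\|M_{k+1}-M_k\|\le\mu_k$ guarantees convergence for all $T$ if and only if the sums $\sum_{N\le k\le N^2}\mu_k$ are bounded. The windows $[N,N^2]$ can be understood by considering a planar rotation of speed $1/N$. It needs about $N$ proximal steps to turn, and it is damped after about $N^2$ steps. Changes of metric between these two times can resonate with it.

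Since the metrics do not converge, the usual quasi-Fejér argument is unavailable. We show instead that each long block of iterations produces a half-space that nearly contains all much later iterates. We then bound the total displacement by a geometric lemma. The closest results to that lemma are the length bounds for self-contracted curves [6, 10] and their relaxations [7, 15], and the bound for successive projections onto nested convex sets in [1]. The use of a finite net of directions comes from [6, 7], and an induction on dimension appears in [15].

Sections 2 and 3 give the background, the algorithms, and the hypotheses. Section 4 contains the geometric lemma, and section 5 the estimates for a block of iterations. Global convergence is proved in section 6, where we also strengthen the Hilbert space theorem of [3]. Section 7 contains the counterexamples.

Throughout, $\mathcal H$ is a real Hilbert space, $\operatorname{gph}T$ is the graph of $T$, and $\preceq$ is the usual order on self-adjoint operators. For integers $\alpha\le\beta$ we write $[\alpha,\beta)=\{\alpha,\dots,\beta-1\}$.

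## 2. Monotone operators and the classical estimates.

An operator $T:\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle v-u,p-y\rangle\ge0$ whenever $v\in T(p)$ and $u\in T(y)$. It is *maximal* if its graph has no proper monotone extension. A maximal monotone operator has a closed graph, and every continuous monotone map defined on all of $\mathcal H$ is maximal.

We assume that $T$ is maximal monotone, that $T^{-1}(0)\ne\emptyset$, and that $c_k\ge1$. By Minty's theorem [11], the operators
$$P_k=(I+c_kT)^{-1},\qquad D_k=P_k-I$$
are single-valued and defined everywhere.

PROPOSITION 1 (see [13, Proposition 1 and Theorem 1]).

a) *For every $z$, $-c_k^{-1}D_k(z)\in T(P_k(z))$.*

b) *For all $z,z'$, $\ \|P_k(z)-P_k(z')\|^2+\|D_k(z)-D_k(z')\|^2\le\|z-z'\|^2$.*

c) *If $\sum_k\|z^{k+1}-P_k(z^k)\|<\infty$, then $\{z^k\}$ converges weakly to an element of $T^{-1}(0)$.*

## 3. The algorithms and the hypotheses on the metrics.

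Fix numbers $\epsilon_k\ge0$ with $\sum_k\epsilon_k<\infty$.

THE VMPPA. Given $z^k$, set $z^{k+1}=z^k+H_kw^k$, where
$$(\mathcal G)\qquad \|w^k-D_k(z^k)\|\le\min\{1,1/\|H_k\|\}\,\epsilon_k .$$

THE IMPLICIT METHOD. Given $z^k$ and a symmetric positive definite $M_k$, choose $z^{k+1}$ with
$$\|z^{k+1}-(I+c_kM_kT)^{-1}(z^k)\|\le\epsilon_k .$$

The second method is well defined because $M_kT$ is maximal monotone for the inner product $\langle x,M_k^{-1}y\rangle$.

The hypotheses of [3] are as follows.

(H1) Each $H_k$ is a bounded linear operator with bounded inverse.

(H2) For some nonempty closed bounded set $\Gamma\subset T^{-1}(0)$ and all $k$,
$$\|(H_k-I)D_k(z^k)\|\le\frac{\|D_k(z^k)\|^2}{2\sigma_k+3\|D_k(z^k)\|},\qquad \sigma_k=\sup_{z\in\Gamma}\|z^k-z\|.$$

Here and below, $0/0$ is read as $0$.

THEOREM 2 (see [3, Theorem 17]). *Under* (H1) *and* (H2)*, every VMPPA sequence is bounded, $D_k(z^k)\to0$, and all weak cluster points lie in $T^{-1}(0)$. If also $T^{-1}(0)$ is bounded and $\Gamma=T^{-1}(0)$, then the sequence converges weakly.*

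We now state our own hypotheses, for $\mathcal H=\mathbb R^n$.

(M1) There is an $a\in(0,1]$ with the following property. For the VMPPA, there are symmetric matrices $M_k$ with $aI\preceq M_k\preceq(2-a)I$, and we set $\eta_k=\|H_k-M_k\|$. For the implicit method, $aI\preceq M_k\preceq a^{-1}I$, and we set $\eta_k=0$.

In both cases $aI\preceq M_k\preceq a^{-1}I$. We measure the change at iteration $k$ by
$$\nu_k=\|M_{k+1}-M_k\|+\eta_k^2 .$$
The matrices $H_k$ themselves need not be symmetric or invertible.

The two methods can be analyzed together. For the VMPPA put $p^k=P_k(z^k)$ and $f^k=-D_k(z^k)$. For the implicit method put $p^k=(I+c_kM_kT)^{-1}(z^k)$ and $f^k=M_k^{-1}(z^k-p^k)$. In both cases put $v^k=f^k/c_k$.

PROPOSITION 3. *Under* (M1)*, both methods satisfy $v^k\in T(p^k)$ and*
$$\|z^k-p^k\|\le a^{-1}\|f^k\|,\qquad 2\langle f^k,z^k-p^k\rangle\ge\langle f^k,M_kf^k\rangle+a\|f^k\|^2, \tag{5}$$
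$$\|z^{k+1}-z^k+M_kf^k\|\le\eta_k\|f^k\|+\epsilon_k. \tag{6}$$

*Proof.* The inclusion follows from the definition of the resolvent. For the VMPPA, $z^k-p^k=f^k$, which gives (5), and
$$z^{k+1}-z^k+M_kf^k=(M_k-H_k)f^k+H_k(w^k-D_k(z^k)),$$
which gives (6). For the implicit method, $z^k-p^k=M_kf^k$, and both statements are immediate. ∎

The remaining hypotheses divide the iterations into blocks. The metric may change by a bounded amount within each block, and the blocks must be long enough.

(M2) The nonnegative integers are partitioned into consecutive nonempty finite intervals $I_0,I_1,\dots$ such that $V:=\sup_j\sum_{k\in I_j}\nu_k<\infty$.

(M3) Let $t_j=\sum_{k<\min I_j}c_k$ and $\rho_j=(\sum_{k\in I_j}\|f^k\|^2)^{1/2}$. There are nonnegative numbers $\theta_j\to0$ and $\delta_j$ with $\sum_j\delta_j<\infty$ such that
$$\min_{k\in I_j}\big\{\|z^{k+1}-p^k\|+t_j\|v^k\|\big\}\le\theta_j\rho_j+\delta_j\quad\text{for all }j .$$

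Hypothesis (M3) can be guaranteed in advance or checked during the run.

PROPOSITION 4. *Assume* (M1) *and* (M2)*. Each of the following conditions implies* (M3)*.*

(i) $\sum_{k\in I_j}\big(c_k/(c_k+t_j)\big)^2\to\infty$.

(ii) *The method is the VMPPA, and each $I_j$ contains an index $k$ with $(1+t_j/c_k)(\|w^k\|+\epsilon_k)\le\delta_j'$, where $\sum_j\delta'_j<\infty$.*

(iii) *The method is the implicit one, and $t_j^{-2}\sum_{k\in I_j}c_k^2\to\infty$.*

*Proof.* Let $K=2/a+\sqrt V$. By (5) and (6), for $k\in I_j$,
$$\|z^{k+1}-p^k\|+t_j\|v^k\|\le K(1+t_j/c_k)\|f^k\|+\epsilon_k .$$
The sums $\sum_{k\in I_j}\epsilon_k$ are summable in $j$, so they can be included in $\delta_j$.

If $S_j$ denotes the sum in (i), then $\min_{k\in I_j}(1+t_j/c_k)\|f^k\|\le\rho_jS_j^{-1/2}$. This proves the claim for (i). For (ii), use $\|f^k\|\le\|w^k\|+\epsilon_k$. For (iii), use $\|z^{k+1}-p^k\|\le\epsilon_k$ and $\min_{k\in I_j}\|v^k\|\le\rho_j(\sum_{k\in I_j}c_k^2)^{-1/2}$. ∎

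## 4. A length estimate.

The next lemma concerns a sequence in which each step is controlled by the distance to a half-space that nearly contains the later points. The errors in its hypothesis, and the delay of one step, are both needed in section 6.

LEMMA 5. *Let $n\ge0$ be an integer and let $A\ge1$. There are $\zeta\in(0,1)$ and $C\ge1$, depending only on $n$ and $A$, with the following property. Let $x_0,\dots,x_N\in\mathbb R^n$. For $0\le k<N$, let $\ell_k\ge\|x_{k+1}-x_k\|$, let $e_k\ge0$, and let $g_k$ be an affine function with $\|\nabla g_k\|\le1$. Write $L(k,j)=\sum_{k\le i<j}\ell_i$ and $E(k,j)=\sum_{k\le i<j}e_i$. Suppose that*
$$\ell_k\le A\,g_k(x_k)\quad\text{for }0\le k<N, \tag{7}$$
$$g_k(x_j)\le\zeta L(k,j)+E(k,j)\quad\text{for }k+2\le j\le N. \tag{8}$$
*Then $L(0,N)\le C\big(\max_kg_k(x_0)+E(0,N)\big)$.*

*Proof.* Write $L=L(0,N)$, $E=E(0,N)$, and $h=\max_kg_k(x_0)$. By (7), $h\ge0$; a maximum over no indices is taken to be $0$. We use induction on $n$.

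If $n=0$, the $g_k$ are constants. Then $\ell_{N-1}\le Ah$, and the other $\ell_k$ are bounded by (7) and (8) with $j=k+2$. Summing gives $L\le Ah+2A(\zeta L+E)$. Thus $\zeta=1/(4A)$ and $C=4A$ will do.

Now let $n\ge1$, and let $\zeta_0,C_0$ be the constants for dimension $n-1$. Put $\sigma=\min\{\zeta_0/2,1/(2C_0)\}$. We take $\zeta\le\sigma$ and fix its value at the end. No other constant below depends on $\zeta$. By translation we may assume that $x_0=0$.

*Step 1: flat intervals.* Call $[\alpha,\beta)$ *flat* if there is a unit vector $\xi$ with $|\langle\nabla g_k,\xi\rangle|\le\sigma$ for all $k\in[\alpha,\beta)$. Given such an interval, let $Q$ be the orthogonal projection onto $\xi^\perp$, and define
$$g'_k(x)=g_k(x_k)+\langle\nabla g_k,x-Qx_k\rangle,\qquad x\in\xi^\perp .$$
Then $|g_k'(Qx_j)-g_k(x_j)|\le\sigma\|x_j-x_k\|$. Hence the points $Qx_\alpha,\dots,Qx_\beta$ and the functions $g'_k$ satisfy (7) and (8), with $\zeta+\sigma\le\zeta_0$ in place of $\zeta$. The induction hypothesis gives
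$$L(\alpha,\beta)\le C_0\Big(\max_{k\in[\alpha,\beta)}g_k(x_\alpha)+\sigma L(\alpha,\beta)+E(\alpha,\beta)\Big).$$
Since $C_0\sigma\le1/2$,
$$L(\alpha,\beta)\le2C_0\Big(\max_{k\in[\alpha,\beta)}g_k(x_\alpha)+E(\alpha,\beta)\Big). \tag{9}$$

*Step 2: grouping the steps.* Put $\alpha_0=0$. As long as $[\alpha_i,N)$ is not flat, let $\alpha_{i+1}$ be the least $\beta$ for which $[\alpha_i,\beta)$ is not flat. The process stops at an index $q$ for which $[\alpha_q,N)$ is flat, possibly empty. Put $\alpha_{q+1}=N$.

Call $[\alpha_i,\alpha_{i+1})$ group $i$. Let $L_i$ and $E_i$ be the sums of $\ell_k$ and $e_k$ over it. Put $y_i=x_{\alpha_i}$ and $r_i=\|y_i\|$, and let $h_i$ be the maximum of $g_k(y_i)$ over the group.

A nonempty group with its last index removed is flat. By (9), the remaining $\ell_k$ have a sum $L'\le2C_0(h_i+E_i)$. By (7), the last one is at most $A(h_i+L')$. Therefore
$$L_i\le B_1(h_i+E_i),\qquad B_1=2C_0+A(1+2C_0). \tag{10}$$
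Let $\tau=h+\zeta L+E$. Since $h_i\le h+r_i$, it follows that
$$L_i\le B_1(r_i+\tau)\quad(i\le q),\qquad r_{i+1}+\tau\le(1+B_1)(r_i+\tau)\quad(i<q). \tag{11}$$

*Step 3: a direction for each group.* Fix $i<q$. Since group $i$ is not flat, $\max_k|\langle\nabla g_k,v\rangle|\ge\sigma\|v\|$ for every $v$, where $k$ ranges over the group. In particular these gradients span $\mathbb R^n$.

Choose $n$ of them, $u_1,\dots,u_n$, whose determinant has the largest absolute value. (This is a barycentric spanner [2].) By Cramer's rule, every gradient in the group is a combination of $u_1,\dots,u_n$ with coefficients in $[-1,1]$. Hence
$$\sum_{m=1}^n|\langle u_m,v\rangle|\ge\sigma\|v\|\quad\text{for all }v .$$
Let $u_*$ be the gradient of a function $g_k$ in the group with $g_k(y_i)=h_i$.

Suppose that $z\in\mathbb R^n$ and $s\ge0$ satisfy $g_k(z)\le s$ throughout the group, and put $v=y_i-z$. For $k$ in the group we have $g_k(y_i)\ge g_k(x_k)-L_i\ge-L_i$, so $\langle\nabla g_k,v\rangle\ge-(L_i+s)$. Consequently
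$$\sum_{m=1}^n\langle u_m,v\rangle\ge\sigma\|v\|-2n(L_i+s).$$
By (10), we also have $\langle u_*,v\rangle\ge L_i/B_1-E_i-s$. Put $W=2n+(2n+1)B_1$. The vector $\sum_mu_m+(2n+1)B_1u_*$ has norm at most $W$, and its inner product with $v$ is at least $\sigma\|v\|+L_i-W(s+E_i)$.

Fix, once for all groups, a finite $(\sigma/2)$-net of the ball of radius $W$, contained in that ball. Let $w_i$ be a net point within $\sigma/2$ of the vector just constructed. For all $z$ and $s$ as above,
$$\langle w_i,y_i-z\rangle\ge\frac\sigma2\|y_i-z\|+L_i-W(s+E_i). \tag{12}$$

*Step 4: summation.* The *color* of a group $i<q$ is the pair consisting of $w_i$ and the parity of $i$. The number $M$ of possible colors depends only on $n$ and $A$.

Let $i_1<\dots<i_m$ be the first $m$ groups of one color, with net point $w$. For $l<m$ we have $i_{l+1}\ge i_l+2$. Thus (8) allows us to apply (12) to group $i_l$ with
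$$z=y_{i_{l+1}},\qquad s=\zeta L(\alpha_{i_l},\alpha_{i_{l+1}})+E(\alpha_{i_l},\alpha_{i_{l+1}}).$$
To group $i_m$ we apply (12) with $z=0$ and $s=h$. The left-hand sides add up to $\langle w,y_{i_1}\rangle\le Wr_{i_1}$, and so
$$\frac\sigma2r_{i_m}+\sum_{l=1}^mL_{i_l}\le Wr_{i_1}+W(h+\zeta L+2E)\le2W(r_{i_1}+\tau). \tag{13}$$

Put $K=(1+B_1)(1+4W/\sigma)$. For $1\le i\le q$, let $i'$ be the first group with the same color as group $i-1$. By (11) and (13), $r_i+\tau\le K(r_{i'}+\tau)$. Strictly fewer colors occur before $i'$ than before $i$, and $r_0=0$. Iterating, we obtain $r_i+\tau\le K^M\tau$ for all $i\le q$.

Finally, apply (13) to all the groups of each color, and apply (11) to group $q$. This gives
$$L\le\Lambda(h+\zeta L+E),\qquad\Lambda=(2WM+B_1)K^M .$$
The lemma follows with $\zeta=\min\{\sigma,1/(2\Lambda)\}$ and $C=2\Lambda$. ∎

## 5. Estimates for a block of iterations.

In this section we assume (M1) and fix $V\ge0$. Let $J=[\alpha,\beta)$ be a nonempty interval with $\sum_{k\in J}\nu_k\le2V$. Write $c(J)=\sum_{k\in J}c_k$ and $\epsilon(J)=\sum_{k\in J}\epsilon_k$. Define the *size* of $J$ by
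$$\ell(J)=\max\Big\{\max_{k\in J}\|z^{k+1}-z^\alpha\|,\ \max_{k\in J}\|p^k-z^\alpha\|,\ \Big(\sum_{k\in J}\|f^k\|^2\Big)^{1/2}\Big\}.$$

The first lemma is a version of the quasi-Fejér estimates in [5, 8, 12]. The reference point need not be a solution.

LEMMA 6. *There is a $B\ge1$, depending only on $a$ and $V$, such that for every $y\in\mathbb R^n$,*
$$\ell(J)\le B\big(\|z^\alpha-y\|+\Omega(y)^{1/2}+\epsilon(J)\big),\qquad\Omega(y)=\sum_{k\in J}\max\{0,\langle f^k,y-p^k\rangle\}.$$
*If $y\in T^{-1}(0)$, then $\Omega(y)=0$.*

*Proof.* The last statement follows from monotonicity. Let $\omega_k$ be the $k$th term of $\Omega(y)$, and let $\|x\|_k^2=\langle x,M_k^{-1}x\rangle$. Then
$$a\|x\|^2\le\|x\|_k^2\le a^{-1}\|x\|^2,\qquad\|x\|_{k+1}^2\le(1+a^{-3}\|M_{k+1}-M_k\|)\|x\|_k^2 .$$
Put $r_k=\|z^k-y\|_k$ and $s_k=\|z^k-M_kf^k-y\|_k$. By (5),
$$s_k^2=r_k^2-2\langle f^k,z^k-y\rangle+\langle f^k,M_kf^k\rangle\le r_k^2-a\|f^k\|^2+2\omega_k .$$

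By (6), there is a point $\hat z$ with $\|\hat z-z^{k+1}\|\le\epsilon_k$ and $\|\hat z-z^k+M_kf^k\|\le\eta_k\|f^k\|$. The Cauchy–Schwarz inequality gives
$$\|\hat z-y\|_k^2\le\big(s_k+a^{-1/2}\eta_k\|f^k\|\big)^2\le(1+2a^{-2}\eta_k^2)\Big(s_k^2+\frac a2\|f^k\|^2\Big).$$
Hence, with $\lambda_k=\exp(2a^{-3}\nu_k)$,
$$\|\hat z-y\|_{k+1}^2\le\lambda_k\Big(r_k^2+2\omega_k-\frac a2\|f^k\|^2\Big).$$

For $\alpha\le k\le\beta$ define
$$X_k=\Big(r_k^2+\frac a2\sum_{\alpha\le i<k}\|f^i\|^2+2\sum_{k\le i<\beta}\omega_i\Big)^{1/2}.$$
The preceding estimate and the triangle inequality yield $X_{k+1}\le\lambda_k^{1/2}X_k+a^{-1/2}\epsilon_k$. Therefore
$$X_k\le e^{2a^{-3}V}\big(a^{-1/2}\|z^\alpha-y\|+(2\Omega(y))^{1/2}+a^{-1/2}\epsilon(J)\big).$$
This bounds $\|z^k-y\|$ for $\alpha\le k\le\beta$, and it bounds $\sum_{k\in J}\|f^k\|^2$. The first inequality in (5) then bounds $\|p^k-z^\alpha\|$. ∎

We next construct an affine function that is proportional to $\ell(J)$ at the start of the block and is small at approximate zeros of $T$.

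LEMMA 7. *Let $0<\zeta\le1/(2B)$. Let $G$ be a nonempty finite subset of $\operatorname{gph}T$, and let $\kappa\ge c(J)\|u\|$ for all $(y,u)\in G$. Then there is an affine function $g$ with $\|\nabla g\|\le1$ and $g(z^\alpha)=\ell(J)/(2B)$ such that*
$$g(y)\le\zeta\|y-z^\alpha\|+\kappa/\zeta+\epsilon(J)\quad\text{for all }(y,u)\in G .$$

*Proof.* Write $G=\{(y_i,u_i)\}$ and $\ell=\ell(J)$. For convex weights $\lambda_i$, put
$$\bar y=\sum_i\lambda_iy_i,\qquad R=\sum_i\lambda_i\|y_i-z^\alpha\|.$$
By monotonicity, for $k\in J$,
$$\langle v^k,y_i-p^k\rangle\le\langle u_i,y_i-p^k\rangle\le\|u_i\|\,(\|y_i-z^\alpha\|+\ell).$$
Thus $\Omega(\bar y)\le\kappa(R+\ell)$, and so $\Omega(\bar y)^{1/2}\le\zeta(R+\ell)+\kappa/\zeta$. Since $B\zeta\le1/2$, Lemma 6 gives
$$\frac\ell{2B}-\frac\kappa\zeta-\epsilon(J)\le\|\bar y-z^\alpha\|+\zeta R=\max_{\|\xi\|\le1}\sum_i\lambda_i\big(\langle\xi,y_i-z^\alpha\rangle+\zeta\|y_i-z^\alpha\|\big).$$
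This holds for all weights. The sum is affine in the weights and affine in $\xi$, so by the minimax theorem a single $\xi$ in the unit ball serves for all weights. Take $g(y)=\ell/(2B)-\langle\xi,y-z^\alpha\rangle$. ∎

## 6. Global convergence.

### 6.1. Finite dimensions.

The following theorem is our main result.

THEOREM 8. *Let $T$ be a maximal monotone operator on $\mathbb R^n$ with $T^{-1}(0)\ne\emptyset$. Let $\{z^k\}$ be generated by the VMPPA or by the implicit method, and assume* (M1)–(M3)*. Then $\{z^k\}$ converges to an element of $T^{-1}(0)$, and $\sum_k\|f^k\|^2<\infty$.*

*Proof.* Let $B$ be the constant of Lemma 6, and let $\zeta$ and $C$ be given by Lemma 5 for $A=2B$. Lemma 5 remains true if $\zeta$ is decreased, so we may assume that $\zeta\le\min\{1/(2B),1/(4C)\}$. Put
$$\theta=\frac{\zeta}{18C(2+B)} .$$
After increasing finitely many $\delta_j$, we may assume that (M3) holds with $\theta$ in place of every $\theta_j$.

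Let $m_j\in I_j$ attain the minimum in (M3), and define
$$x_j=z^{m_j+1},\qquad y_j=p^{m_j},\qquad u_j=v^{m_j},\qquad b_j=\|x_j-y_j\|+t_j\|u_j\| .$$
Let $J_j=[m_j+1,m_{j+1}+1)$ and $\ell_j=\ell(J_j)$. Since $J_j\subset I_j\cup I_{j+1}$, section 5 applies to $J_j$. By the definition of size, $\|x_{j+1}-x_j\|\le\ell_j$. For $j\ge1$ we have $I_j\subset J_{j-1}\cup J_j$, and hence
$$b_j\le\theta(\ell_{j-1}+\ell_j)+\delta_j. \tag{14}$$

We claim that $\sum_j\ell_j<\infty$. Fix $\bar z\in T^{-1}(0)$ and $N\ge2$, and put
$$r=\|x_0-\bar z\|,\qquad L=\sum_{j<N}\ell_j,\qquad\bar\epsilon=\sum_k\epsilon_k,\qquad\bar\delta=\sum_j\delta_j .$$
For each $j<N$, apply Lemma 7 to $J_j$ with
$$G=\{(\bar z,0)\}\cup\{(y_i,u_i):j+2\le i\le N\},\qquad\kappa=\kappa_j:=c(J_j)\sum_{i=j+2}^N\|u_i\| .$$
Call the resulting function $g_j$.

The intervals $J_0,\dots,J_{i-2}$ are disjoint and precede $I_i$. Hence $\sum_{j\le i-2}c(J_j)\le t_i$, and
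$$\sum_{j<N}\kappa_j\le\sum_{i=2}^Nt_i\|u_i\|\le\sum_{i=1}^Nb_i .$$
Put $e_j=\kappa_j/\zeta+\epsilon(J_j)+2b_{j+1}$ and $E=\sum_{j<N}e_j$. Then
$$E\le\frac3\zeta\sum_{i=1}^Nb_i+\bar\epsilon. \tag{15}$$

We now verify the hypotheses of Lemma 5. Condition (7) holds because $g_j(x_j)=\ell_j/(2B)$. For $j+2\le i\le N$, since $\|x_i-y_i\|\le b_i$,
$$g_j(x_i)\le\zeta\|x_i-x_j\|+(1+\zeta)b_i+\kappa_j/\zeta+\epsilon(J_j)\le\zeta\sum_{j\le l<i}\ell_l+e_j+e_{i-1}.$$
As $i-1>j$, this gives (8). Moreover,
$$g_j(x_0)\le r+g_j(\bar z)\le r+\zeta(r+L)+E .$$
Lemma 5 therefore gives $L\le C(2r+\zeta L+2E)$. Since $C\zeta\le1/4$,
$$L\le3C(r+E). \tag{16}$$

By Lemma 6 with $y=\bar z$, we have $\ell_N\le B(r+L+\bar\epsilon)$. Summing (14), we obtain
$$\sum_{i=1}^Nb_i\le\theta(2L+\ell_N)+\bar\delta\le\theta(2+B)L+\theta B(r+\bar\epsilon)+\bar\delta .$$
Substitute this into (15) and then into (16). By the choice of $\theta$, the coefficient of $L$ on the right is $1/2$. Thus $L$ is bounded independently of $N$, and the claim is proved.

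It follows that $x_j$ converges to some $z^\infty$. For $k\in J_j$ we have $\|z^{k+1}-x_j\|\le\ell_j$, so $z^k\to z^\infty$. Also $\sum_{k>m_0}\|f^k\|^2\le\sum_j\ell_j^2<\infty$. By (14), $b_j\to0$. Since $t_j\ge1$ for $j\ge1$, we get $y_j\to z^\infty$ and $u_j\to0$. The graph of $T$ is closed, so $0\in T(z^\infty)$. ∎

COROLLARY 9. *Let $T$ be a maximal monotone operator on $\mathbb R^n$ with a zero. Let $\{z^k\}$ be generated by either method, and assume* (M1)*. Then $\{z^k\}$ converges to a zero of $T$ in each of the following cases.*

(a) *The sequence $\{c_k\}$ is bounded or nondecreasing, and $\sup_{N\ge1}\sum_{N\le k\le N^2}\nu_k<\infty$.*

(b) *There is a $\lambda>1$ with $c_{k+1}\ge\lambda c_k$ for all $k$, and $\nu_k\to0$.*

(c) *The method is the implicit one, and $c_{k+1}/c_k\to\infty$.*

*Proof.* (a) Let $N_0=0$, $N_1=2$, and $N_{j+1}=N_j^4$ for $j\ge1$, and put $I_j=[N_j,N_{j+1})$. For $j\ge1$, the block $I_j$ is covered by two windows of the form $[N,N^2]$, so (M2) holds.

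For $k\in I_j$ we have $t_j/c_k\le\bar cN_j$, where $\bar c=\sup_kc_k$ in the bounded case and $\bar c=1$ in the nondecreasing case. The sum in Proposition 4(i) is therefore at least $(N_j^4-N_j)/(1+\bar cN_j)^2$, which tends to infinity.

(b) Since $\nu_k\to0$, there is a partition satisfying (M2) whose block lengths tend to infinity. For $k\in I_j$ we have $t_j/c_k\le1/(\lambda-1)$, so Proposition 4(i) applies.

(c) Take $I_j=\{j\}$. Then $\nu_j\le1/a$ and $t_j/c_j\to0$, so Proposition 4(iii) applies. ∎

*Remarks.* 1) If $A_0$ is symmetric and $\|A_0\|=1$, then
$$H_k=I+\tfrac12\sin(\log\log(k+3))\,A_0$$
satisfies the condition on $\nu_k$ in (a) with $M_k=H_k$. These matrices do not converge.

2) Proposition 4(ii) gives an adaptive rule for the VMPPA. Fix a budget $V$ and summable numbers $\delta_j'>0$. Keep the sum of the $\nu_k$ in the current block below $V$ until the test in (ii) is passed. Then replace $M_k$ by any matrix satisfying (M1) and start a new block. The replacement adds at most $2$ to the sum for the block.

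Every block ends. Otherwise Lemma 6 with $y\in T^{-1}(0)$ would give $f^k\to0$, hence $w^k\to0$, and the test would be passed. So Theorem 8 applies. The rule involves neither the solution set nor any constant of the problem.

3) For the VMPPA, Theorem 8 gives $D_k(z^k)\to0$. This is the global information assumed in the characterization of superlinear convergence in [3, Theorem 20].

### 6.2. Hilbert space.

Hypothesis (H2) depends on the distance to a solution, and it is not a special case of (M1)–(M3). Under (H2) we can strengthen the conclusion of Theorem 2 directly.

THEOREM 10. *Let $\mathcal H$ be any real Hilbert space. Under* (H1) *and* (H2)*, with any admissible set $\Gamma$, every VMPPA sequence converges weakly to an element of $T^{-1}(0)$.*

*Proof.* Fix $\bar z\in\Gamma$, and put $r_k=\|z^k-\bar z\|\le\sigma_k$ and $d_k=\|D_k(z^k)\|$. By (H2) and $(\mathcal G)$,
$$\|z^{k+1}-P_k(z^k)\|\le\frac{d_k^2}{2r_k}+\epsilon_k. \tag{17}$$
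Let $y\in T^{-1}(0)$ and $s_k=\|z^k-y\|$. Proposition 1 b) gives
$$\|P_k(z^k)-y\|\le(s_k^2-d_k^2)^{1/2}\le s_k-\frac{d_k^2}{2s_k}.$$
Hence
$$s_{k+1}\le s_k-\frac{d_k^2}{2s_k}+\frac{d_k^2}{2r_k}+\epsilon_k. \tag{18}$$
Taking $y=\bar z$ shows that $r_k$ converges to some $r$.

If $\bar z$ is the only weak cluster point, there is nothing more to prove. Otherwise let $y\ne\bar z$ be a weak cluster point. By Theorem 2, $y\in T^{-1}(0)$. Along a subsequence converging weakly to $y$, we have $s_k^2\to r^2-\|y-\bar z\|^2<r^2$. Thus there are numbers $0<s<r'<r$ and an index $k_0$ such that
$$s_{k_0}+\sum_{k\ge k_0}\epsilon_k\le s,\qquad r_k\ge r'\quad\text{for }k\ge k_0 .$$
By induction, (18) gives, for all $k\ge k_0$, both $s_k\le s$ and
$$s_{k+1}\le s_k-\Big(\frac1{2s}-\frac1{2r'}\Big)d_k^2+\epsilon_k .$$
Therefore $\sum_kd_k^2<\infty$. The errors in (17) are then summable, and Proposition 1 c) completes the proof. ∎

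## 7. Sharpness.

We now show that the window condition in Corollary 9(a) cannot be weakened, and that it does not suffice in infinite dimensions.

THEOREM 11. *Let $c_k\equiv1$, and let $\mu_k\ge0$. Assume one of the following.*

(a) *$\dim\mathcal H\ge3$, the sequence $\{\mu_k\}$ is nonincreasing, and $\sup_N\sum_{N\le k\le N^2}\mu_k=\infty$.*

(b) *$\dim\mathcal H=\infty$ and $\sum_k\mu_k=\infty$.*

*Then there are a continuous monotone map $T:\mathcal H\to\mathcal H$ with $T(0)=0$, self-adjoint operators $H_k$ with*
$$\tfrac12I\preceq H_k\preceq\tfrac32I,\qquad\|H_{k+1}-H_k\|\le\mu_k, \tag{19}$$
*and a starting point for which the exact VMPPA sequence is unbounded. The exact implicit method with $M_k=H_k$ generates the same sequence.*

Both constructions take place on a space $X\oplus\mathbb R$. On any remaining dimensions we set $T=0$ and $H_k=I$. Given a continuous monotone map $S$ on $X$ and vectors $h_k\in X$, let
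$$T(x,y)=(S(x),0),\qquad H_k(x,y)=(x+yh_k,\ y+\langle h_k,x\rangle).$$
Then (19) holds if $\|h_k\|\le1/2$ and $\|h_{k+1}-h_k\|\le\mu_k$. Both methods reduce to
$$x^{k+1}=(I+S)^{-1}(x^k),\qquad y^{k+1}=y^k+\langle h_k,x^{k+1}-x^k\rangle. \tag{20}$$
We take $y^0=0$ and make $\{y^k\}$ unbounded.

### 7.1. Three dimensions.

Take $X=\mathbb C$, regarded as $\mathbb R^2$, and $x^0=1$. By the *orbit* of a monotone map $S$ we mean the sequence $\{x^k\}$ in (20). We need three elementary facts.

First, suppose that $S$ and $S'$ are continuous, monotone, and zero at $0$. Their orbits stay in the unit disc. If $|S-S'|\le\beta$ on that disc, then the orbits differ by at most $k\beta$ at step $k$. Indeed, $x'=(I+S')^{-1}(x)$ satisfies $x'=(I+S)^{-1}(x+S(x')-S'(x'))$, and resolvents are nonexpansive.

Second, for $\rho>0$ define
$$R_\rho(x)=\frac{m(x)\,x}{\rho-i\,m(x)},\qquad m(x)=\big(\max\{|x|^2-\rho^2,0\}\big)^{1/2}.$$
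This map is continuous, and $v=R_\rho(x)$ satisfies $|v|=m(x)\le|x|$. Moreover $x=-iv+\rho u$, where $u$ is a subgradient of $|\cdot|$ at $v$. It follows that $R_\rho$ is monotone and that
$$|R_\rho(x)-ix|\le\rho,\qquad\langle R_\rho(x),x\rangle=\rho\,m(x). \tag{21}$$

Third, for $0<s\le1$ let
$$\Phi(s)=\sum_{0\le k<\lfloor s^{-2}\rfloor}\min\{\mu_k,s\}.$$
Under (a), $\Phi$ is unbounded. To see this, suppose that $\Phi<C$ for some $C\ge1$. If $k+1\ge C^2$ and $\mu_k\ge C/(k+1)$, then $\Phi(C/(k+1))\ge C$, because $\{\mu_k\}$ is nonincreasing. Hence $\mu_k<C/(k+1)$ whenever $k+1\ge C^2$. For $N\ge C^2$ this gives
$$\sum_{N\le k<N^2}\mu_k\le C\,\Phi(1/N)\le C^2,$$
which contradicts (a). Since $\Phi(s)\le1/s$, we conclude that $\limsup_{s\downarrow0}\Phi(s)=\infty$.

*Proof of Theorem* 11(a). We construct $S=\sum_{j\ge1}s_jR_{\varrho_j}$ inductively, starting from $\varrho_0=1$, $K_0=1$, and $S_0=0$. Suppose that $S_{j-1}=\sum_{l<j}s_lR_{\varrho_l}$ has been defined, with $\varrho_0>\dots>\varrho_{j-1}>0$. Write $\varrho=\varrho_{j-1}$.

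The map $S_{j-1}$ vanishes on the disc $\{|x|\le\varrho\}$, and its orbit converges to a point $\xi$ with $|\xi|=\varrho$. This is trivial for $j=1$. For $j>1$, (21) shows that the disc is the whole zero set, so the orbit converges to a point of the disc by Proposition 1 c). The orbit never enters the disc, because $x^{k+1}$ in the disc would imply $x^k=x^{k+1}$. This proves the assertion.

Choose $k_j\ge K_{j-1}$ so that this orbit is within $\varrho/16$ of $\xi$ at step $k_j$. Then choose $s_j>0$ with
$$s_j\le\frac{2^{-j}\varrho}{16k_j},\qquad\Phi(s_j)\ge1+\frac{2^{j+5}}{\varrho^2},$$
and put
$$K_j=\lfloor s_j^{-2}\rfloor>k_j,\qquad\varrho_j=\frac{\varrho}{16K_j}.$$
This completes the induction. The series for $S$ converges locally uniformly, so $S$ is continuous and monotone, and $S(0)=0$. Let $\{x^k\}$ be its orbit.

Fix $j$, keep the notation $\varrho$ and $\xi$, and put $\xi^k=(1+is_j)^{k_j-k}\xi$ for $k\ge k_j$. These points lie in the disc where $S_{j-1}$ vanishes. They are therefore successive proximal iterates for $S_{j-1}+is_jI$. At step $k_j$, the orbit of $S_{j-1}+is_jI$ is within $\varrho/16+k_js_j\le\varrho/8$ of $\xi$. By nonexpansiveness, it stays within $\varrho/8$ of $\xi^k$ for all $k\ge k_j$.

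On the unit disc, (21) and the choice of parameters give
$$|S-S_{j-1}-is_jI|\le s_j\varrho_j+\sum_{l>j}s_l\le\frac{\varrho}{8K_j}.$$
Hence $|x^k-\xi^k|\le\varrho/4$ for $k_j\le k\le K_j$. In the same range, $|\xi^k|\ge(1+s_j^2)^{-K_j/2}\varrho\ge\varrho/2$. Consequently
$$\langle\xi^k,x^k\rangle\ge\varrho^2/8\qquad(k_j\le k\le K_j). \tag{22}$$

The intervals $[k_j,K_j)$ are disjoint. Define
$$b_k=2^{-j-2}\min\{\mu_k,s_j\}\,\xi^{k+1}\quad\text{for }k\in[k_j,K_j),$$
and let $b_k=0$ for all other $k$. Put $h_0=0$ and $h_{k+1}=h_k-b_k$. Clearly $|b_k|\le\mu_k$.

Since $is_j\xi^{k+1}=\xi^k-\xi^{k+1}$, the partial sums of the $\xi^{k+1}$ have modulus at most $2/s_j$. The weights $\min\{\mu_k,s_j\}$ are nonincreasing and at most $s_j$. By Abel summation, the partial sums of the $b_k$ within $[k_j,K_j)$ have modulus at most $2^{-j-1}$. Thus $|h_k|\le1/2$, and (19) holds.

By (22),
$$\sum_{k\in[k_j,K_j)}\langle b_k,x^{k+1}\rangle\ge2^{-j-5}\varrho^2\big(\Phi(s_j)-k_js_j\big)\ge1 .$$
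Summation by parts in (20) now yields
$$y^{K_j}=\langle h_{K_j},x^{K_j}\rangle+\sum_{k<K_j}\langle b_k,x^{k+1}\rangle\ge j-\tfrac12 .$$
So $\{y^k\}$ is unbounded. ∎

Combining this construction with Corollary 9(a), applied with $a=1/2$ and $M_k=H_k$, gives the exact threshold.

COROLLARY 12. *Let $n\ge3$ and $c_k\equiv1$, and let $\{\mu_k\}$ be nonnegative and nonincreasing. The following statements are equivalent.*

(i) *For every maximal monotone operator on $\mathbb R^n$ with a zero, and all symmetric matrices $H_k$ satisfying* (19)*, every VMPPA sequence converges to a zero.*

(ii) $\sup_{N\ge1}\sum_{N\le k\le N^2}\mu_k<\infty$.

*The same equivalence holds for the implicit method with $M_k=H_k$.*

For example, $\mu_k=C/(k\log k)$ for large $k$ is admissible for every $C$, whereas $\mu_k=1/(k(\log k)^\gamma)$ is not admissible for any $\gamma<1$.

### 7.2. Infinite dimensions.

*Proof of Theorem* 11(b). Take $X=\ell^2$, with standard basis $e_1,e_2,\dots$, and put $e_0=0$. Let $x^0=\sum_{j\ge1}e_j/j$, and let $S$ be diagonal with entries $\lambda_j\in(0,1]$, chosen below. The $j$th coordinate of $x^k$ is then $(1+\lambda_j)^{-k}/j$.

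Start with $h_0=0$. At stage $j\ge1$, move $h_k$ along the segment from $-e_{j-1}/2$ to $-e_j/2$, with increments of norm at most $\mu_k$. Since $\sum_k\mu_k=\infty$, the endpoint can be reached at a finite time $k_j$. Choose $\lambda_j$ so that $(1+\lambda_j)^{-k_j}\ge3/4$. Keep $h_k=-e_j/2$ until a time $K_j$ with $(1+\lambda_j)^{-K_j}\le1/4$, and then begin the next stage.

All coordinates of $h_k$ and of $x^{k+1}-x^k$ are nonpositive, so $\{y^k\}$ is nondecreasing by (20). Between $k_j$ and $K_j$ it increases by at least $1/(4j)$. Hence $y^k\to\infty$. ∎

*Remark.* In this example $T$ is the gradient of a convex quadratic function. Thus the summability assumption in the Hilbert space theory of [5] cannot be replaced by any nonsummable bound on the variation, even for convex minimization.

## 8. Concluding remarks.

For maximal monotone operators on $\mathbb R^n$ that have a zero, the variable metric proximal point algorithm converges under uniform spectral bounds when the metric changes by a bounded amount over each sufficiently long block of iterations. For constant proximal parameters the relevant blocks are the windows $[N,N^2]$. When $n\ge3$, this is the exact condition on a nonincreasing bound for the variation. In infinite dimensions such a bound must be summable, although the original hypotheses of Burke and Qian do give weak convergence of the whole sequence there.

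Some questions remain. We have not determined the exact threshold in the plane, nor for unbounded proximal parameters; in those cases Corollary 9 gives only sufficient conditions. The constant in Lemma 5 grows very rapidly with the dimension, and the proof gives no useful rate of convergence.
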